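# A Short Proof of the Bayes Error Bound for Lipschitz Parametrized Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Honorio (2011) bounded the Bayes error rate between two probabilistic models in terms of the distance between their parameters, assuming a Lipschitz continuous log-likelihood. We prove this theorem with a single chain of three inequalities: both densities lie above a damped copy of either one, and it suffices to integrate that copy. The proof needs no extra assumption and lowers the additive constant from $\log 4$ to the optimal $\log 2$. The same pointwise comparison gives the accompanying bounds on the Kullback-Leibler divergence and the expected log-likelihood. We also verify the hypothesis for the standard graphical models without computing derivatives.

## 1 Introduction

Graphical models are often compared through a norm of the difference of their parameters. This practice presupposes that nearby parameters describe distributions that are hard to tell apart.

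Three theorems of (Honorio, 2011) justify it when the log-likelihood is Lipschitz continuous in the parameters. Theorems 7 and 10 there, on the Kullback-Leibler divergence and the expected log-likelihood, follow quickly from the definition. Theorem 11, on the Bayes error rate, is the most substantial, and we take it as the main theorem. Its proof passes to posterior probabilities, expresses them through the logistic loss, and bounds that loss by a piecewise linear function. It then applies Jensen's inequality and estimates a log-sum-exp. We know of no later proof of the full statement.

A textbook route gives part of the theorem. The inequality $\int\min(p_1,p_2)\ge\frac12e^{-\mathcal{KL}(\mathcal P_1\|\mathcal P_2)}$ (Bretagnolle & Huber, 1979; Tsybakov, 2009), combined with the Kullback-Leibler bound, yields the logarithmic estimate with constant $\log4$. This route rests on an inequality that needs its own proof, and it does not supply the exponential moment bound, eq.(5) below.

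The ideas that we use are classical. Bounding the overlap of densities by the mass of a common lower bound is Doeblin's minorization; see (Makur & Singh, 2023). For a constant bound on the likelihood ratio, the consequences for hypothesis testing are standard in differential privacy (Wasserman & Zhou, 2010). Closest to our computation is the identity $\int\min(p_1,p_2)=\mathbb E_{\mathcal P_1}[\min(1,p_2/p_1)]$, found in an equivalent form in (Sason & Verdú, 2016). Applying Jensen's inequality to this truncated ratio is one step of Bretagnolle and Huber's argument; see (Canonne, 2022).

Our contribution is the observation that the Lipschitz hypothesis is already a minorization, and that integrating it proves the whole main theorem. Of the five steps of the original proof, only Jensen's inequality remains. The proof, in Section 3.4, depends only on the definition as rewritten in eq.(2). We also reprove the other two theorems and the Lipschitz continuity of the models. Two points in the original need correction, concerning a dual norm and the sign of the expected log-likelihood. Section 5 explains both.

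## 2 Preliminaries

This section fixes the setting. Table 1 collects the notation.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\langle\mathbf A,\mathbf B\rangle$ | sum of the entrywise products of two vectors or matrices |
| $\lVert\cdot\rVert$ | any norm on the parameters, e.g. an $\ell_p$-norm |
| $\lVert\cdot\rVert_*$ | its dual norm, so that $\lvert\langle\mathbf A,\mathbf B\rangle\rvert\le\lVert\mathbf A\rVert\,\lVert\mathbf B\rVert_*$ |
| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert_2,\ \lVert\cdot\rVert_\infty$ | entrywise norms; $\ell_1$ is dual to $\ell_\infty$, and $\ell_2$ to itself |
| $\lVert\cdot\rVert_{\rm tr},\ \lVert\cdot\rVert_{\rm op}$ | trace norm and spectral norm, which are dual to each other |
| $\mathcal P_c,\ p_c$ | distribution with parameter $\boldsymbol\Theta_c$, and its density $p(\mathbf x\mid\boldsymbol\Theta_c)$ |
| $d$ | the distance $\lVert\boldsymbol\Theta_1-\boldsymbol\Theta_2\rVert$ |

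A *model* is a family of densities or mass functions $p(\mathbf x|\boldsymbol\Theta)$, with $\boldsymbol\Theta$ in an arbitrary set $\mathcal D\subseteq\mathbb R^{M_1\times M_2}$. As in the original, the log-likelihood is real-valued, so $p>0$. For discrete variables, $\int_{\mathbf x}$ denotes a sum.

**Definition 1** (Honorio, 2011)**.** *Let $K(\mathbf x)\ge0$ be measurable. A model is $(\|\cdot\|,K)$-Lipschitz continuous if, for all $\mathbf x$ and all $\boldsymbol\Theta,\boldsymbol\Theta'\in\mathcal D$:*

$$|\log p(\mathbf x|\boldsymbol\Theta)-\log p(\mathbf x|\boldsymbol\Theta')|\le K(\mathbf x)\|\boldsymbol\Theta-\boldsymbol\Theta'\|\tag{1}$$

**Definition 2.** *The Bayes error rate of two equally likely classes with distributions $\mathcal P_1$ and $\mathcal P_2$ is $\mathcal{BE}=\frac12\int_{\mathbf x}\min(p_1,p_2)$.*

We use Jensen's inequality in the form $\mathbb E[e^Y]\ge e^{\mathbb E[Y]}$. Expectations of $K$ may be infinite, with the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$.

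## 3 Minorization and Implications

We first restate the hypothesis, and then derive each of the three theorems from it independently.

### 3.1 Lipschitz Parametrization as Minorization

Exponentiating eq.(1) gives, for all $\mathbf x$ and all $\boldsymbol\Theta,\boldsymbol\Theta'\in\mathcal D$:

$$p(\mathbf x|\boldsymbol\Theta)\ \ge\ e^{-K(\mathbf x)\|\boldsymbol\Theta-\boldsymbol\Theta'\|}\,p(\mathbf x|\boldsymbol\Theta')\tag{2}$$

Since the two parameters can be exchanged, eq.(2) is equivalent to eq.(1).

### 3.2 Kullback-Leibler Divergence

The first bound is Theorem 7 of (Honorio, 2011). Its proof is essentially unchanged.

**Theorem 3.** *Any two distributions of a $(\|\cdot\|,K)$-Lipschitz continuous model satisfy:*

$$\mathcal{KL}(\mathcal P_1\|\mathcal P_2)\le\mathbb E_{\mathcal P_1}[K(\mathbf x)]\,d\tag{3}$$

*Proof.* Take the expectation of $\log(p_1/p_2)\le K(\mathbf x)d$ under $\mathcal P_1$. □

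### 3.3 Expected Log-Likelihood

The second bound is Theorem 10 of (Honorio, 2011). Here $\mathcal P_1$ is the ground truth and $\mathcal P_2$ is the learnt distribution.

**Theorem 4.** *In a $(\|\cdot\|,K)$-Lipschitz continuous model, if the entropy $\mathcal H(\mathcal P_1)=-\mathbb E_{\mathcal P_1}[\log p_1]$ is finite, then:*

$$\mathbb E_{\mathcal P_1}[\log p_2]\ge-\mathcal H(\mathcal P_1)-\mathbb E_{\mathcal P_1}[K(\mathbf x)]\,d\tag{4}$$

*For discrete variables, also $\mathbb E_{\mathcal P_1}[\log p_2]\le0$.*

*Proof.* Take the expectation of $\log p_2\ge\log p_1-K(\mathbf x)d$ under $\mathcal P_1$. For discrete variables, $p_2\le1$. □

The original states the upper bound for continuous variables too, where it can fail (Example 16).

### 3.4 Bayes Error Rate

We now prove the main theorem. It is Theorem 11 of (Honorio, 2011), with $\log2$ replacing $\log4$ on the right of eq.(6).

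**Theorem 5.** *Let two equally likely classes have distributions $\mathcal P_1,\mathcal P_2$ from a $(\|\cdot\|,K)$-Lipschitz continuous model, and let $d=\|\boldsymbol\Theta_1-\boldsymbol\Theta_2\|$. Then:*

$$\frac14\sum_{c=1}^2\mathbb E_{\mathcal P_c}\big[e^{-K(\mathbf x)d}\big]\le\mathcal{BE}\tag{5}$$

$$\log2\le-\log\mathcal{BE}\le\log2+\min_c\mathbb E_{\mathcal P_c}[K(\mathbf x)]\,d\tag{6}$$

*Proof.* Fix $c\in\{1,2\}$. By eq.(2), both $p_1$ and $p_2$ are at least $e^{-K(\mathbf x)d}p_c$. Hence $p_c\ge\min(p_1,p_2)\ge e^{-K(\mathbf x)d}p_c$. Integrating and then applying Jensen's inequality:

$$1\ \ge\ 2\,\mathcal{BE}\ \ge\ \mathbb E_{\mathcal P_c}\big[e^{-K(\mathbf x)d}\big]\ \ge\ e^{-\mathbb E_{\mathcal P_c}[K(\mathbf x)]d}\tag{7}$$

Averaging the middle inequality over $c$ gives eq.(5). Taking logarithms and choosing the better $c$ gives eq.(6). □

**Remark 6.** *Both inequalities in eq.(6) are equalities when $d=0$, so the constant $\log 2$ is optimal. Eq.(7) also strengthens eq.(5), since the larger of the two expectations can replace their average.*

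The common lower bound need not come from one of the two classes. Taking it halfway between them halves the distance.

**Corollary 7.** *In the setting of Theorem 5, if $\boldsymbol\Theta_0=\frac12(\boldsymbol\Theta_1+\boldsymbol\Theta_2)$ belongs to $\mathcal D$, then:*

$$-\log\mathcal{BE}\le\log2+\tfrac12\,\mathbb E_{\mathcal P_0}[K(\mathbf x)]\,d\tag{8}$$

*Proof.* By eq.(2), $\min(p_1,p_2)\ge e^{-K(\mathbf x)d/2}p_0$. Integrate and apply Jensen's inequality as in eq.(7). □

## 4 Lipschitz Continuous Models

The proof of the main theorem is complete, and we turn to the models that satisfy its hypothesis. In (Honorio, 2011), their log-likelihoods are differentiated one at a time. Here one lemma covers every parametrization in the body of that paper except the Laplace one, which needs only the triangle inequality.

### 4.1 Exponential Families

The lemma rests on the familiar Jensen lower bound for a partition function, which also underlies mean field methods (Wainwright & Jordan, 2008).

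**Lemma 8.** *Let $p(\mathbf x|\boldsymbol\Theta)=h(\mathbf x)e^{\langle\boldsymbol\Theta,\mathbf T(\mathbf x)\rangle}/\mathcal Z(\boldsymbol\Theta)$ be a model in which $\mathbf T$ has a finite mean $\boldsymbol\mu(\boldsymbol\Theta)$ for each $\boldsymbol\Theta\in\mathcal D$. If $\|\mathbf T(\mathbf x)-\boldsymbol\mu(\boldsymbol\Theta)\|_*\le K(\mathbf x)$ for all $\mathbf x$ and all $\boldsymbol\Theta\in\mathcal D$, then the model is $(\|\cdot\|,K)$-Lipschitz continuous.*

*Proof.* Let $\boldsymbol\Delta=\boldsymbol\Theta-\boldsymbol\Theta'$ and $\mathcal P=p(\cdot|\boldsymbol\Theta)$. Since $\mathcal Z(\boldsymbol\Theta')/\mathcal Z(\boldsymbol\Theta)=\mathbb E_{\mathcal P}[e^{-\langle\boldsymbol\Delta,\mathbf T\rangle}]$, Jensen's inequality gives:

$$\frac{p(\mathbf x|\boldsymbol\Theta)}{p(\mathbf x|\boldsymbol\Theta')}=e^{\langle\boldsymbol\Delta,\mathbf T(\mathbf x)\rangle}\,\mathbb E_{\mathcal P}\big[e^{-\langle\boldsymbol\Delta,\mathbf T\rangle}\big]\ge e^{\langle\boldsymbol\Delta,\mathbf T(\mathbf x)-\boldsymbol\mu(\boldsymbol\Theta)\rangle}\ge e^{-K(\mathbf x)\|\boldsymbol\Delta\|}\tag{9}$$

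This is eq.(2). □

**Remark 9.** *The constants below are those of (Honorio, 2011), where they are obtained as bounds on a gradient. That paper measures the gradient and the parameters in the same norm. However, eq.(1) corresponds to a gradient bound in the dual norm. Its $\ell_\infty$ and spectral bounds on gradients therefore appear here as Lipschitz continuity in the $\ell_1$ and trace norms. Example 15 shows that the distinction matters.*

### 4.2 Bayesian Networks

A Bayesian network is a product $\prod_np(x_n|\mathbf x_{\pi_n},\boldsymbol\Theta)$, where $\pi_n$ is the set of parents of $x_n$. If the $n$-th factor satisfies eq.(2) with constant $K_n$, then the product satisfies it with $\sum_nK_n$. Moreover, the entrywise norm of a block of parameters is at most that of the whole. It therefore suffices to treat one factor in terms of its own parameters.

Fix the parent values, and let $\boldsymbol\psi=\boldsymbol\psi(\mathbf x_{\pi_n})\in\mathbb R^F$ be their feature vector. For $x_n\in\{1,\dots,X\}$, let $\mathbf e_1,\dots,\mathbf e_{X-1}$ be the standard basis of $\mathbb R^{X-1}$, and let $\mathbf e_X=\mathbf 0$.

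**Lemma 10.** *The following conditional models are Lipschitz continuous:*

1. *Multinomial logistic, $p\propto\exp(\mathbf e_{x_n}^{\rm T}\mathbf W\boldsymbol\psi)$ with $\|\boldsymbol\psi\|_\infty\le1$, for the $\ell_1$-norm and $K=1$.*
2. *Gaussian, $p\propto\exp(-\frac12(x_n-\mathbf w^{\rm T}\boldsymbol\psi)^2)$ with $\|\mathbf w\|_2\le\beta$, for the $\ell_2$-norm and $K=|x_n|\,\|\boldsymbol\psi\|_2+\beta\|\boldsymbol\psi\|_2^2$.*
3. *Laplace, $p=\frac12\exp(-|x_n-\mathbf w^{\rm T}\boldsymbol\psi|)$, for the $\ell_2$-norm and $K=\|\boldsymbol\psi\|_2$.*

*Proof.* For the first model, apply Lemma 8 with $\mathbf T=\mathbf e_{x_n}\boldsymbol\psi^{\rm T}$. Every entry of $\mathbf T-\boldsymbol\mu=(\mathbf e_{x_n}-\mathbb E[\mathbf e_{x_n}])\boldsymbol\psi^{\rm T}$ lies in $[-1,1]$.

For the second, apply it with $h=e^{-x_n^2/2}$ and $\mathbf T=x_n\boldsymbol\psi$. Then $\mathbf T-\boldsymbol\mu=(x_n-\mathbf w^{\rm T}\boldsymbol\psi)\boldsymbol\psi$, and $|\mathbf w^{\rm T}\boldsymbol\psi|\le\beta\|\boldsymbol\psi\|_2$.

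For the third, replacing $\mathbf w$ by $\mathbf w'$ changes $\log p$ by at most $|(\mathbf w-\mathbf w')^{\rm T}\boldsymbol\psi|\le\|\boldsymbol\psi\|_2\|\mathbf w-\mathbf w'\|_2$. □

Conditional probability tables in softmax form are the first model, with $\boldsymbol\psi$ the indicator vector of the parent configuration.

### 4.3 Factor Graphs

The next lemma covers log-linear Markov random fields, and in particular Ising models.

**Lemma 11.** *Consider the model $p(\mathbf x|\mathbf w)\propto e^{\mathbf w^{\rm T}\boldsymbol\psi(\mathbf x)}$, discrete or continuous. If $\mathbb E[\|\boldsymbol\psi\|_*]\le\alpha$ under every $\mathbf w\in\mathcal D$, it is $(\|\cdot\|,\|\boldsymbol\psi(\mathbf x)\|_*+\alpha)$-Lipschitz continuous. In particular, if $\|\boldsymbol\psi(\mathbf x)\|_\infty\le1$ for all $\mathbf x$, it is $(\|\cdot\|_1,2)$-Lipschitz continuous.*

*Proof.* Apply Lemma 8 with $\mathbf T=\boldsymbol\psi$, noting that $\|\boldsymbol\mu\|_*\le\mathbb E[\|\boldsymbol\psi\|_*]\le\alpha$. □

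### 4.4 Gaussian Graphical Models

We parametrize a centered Gaussian distribution by its precision matrix.

**Lemma 12.** *Let $\alpha>0$. On the set $\boldsymbol\Omega\succeq\alpha\mathbf I$, the model $p(\mathbf x|\boldsymbol\Omega)\propto e^{-\frac12\mathbf x^{\rm T}\boldsymbol\Omega\mathbf x}$ is $(\|\cdot\|_{\rm tr},\frac12\|\mathbf x\|_2^2+\frac1{2\alpha})$-Lipschitz continuous.*

*Proof.* Apply Lemma 8 with $\mathbf T=-\frac12\mathbf x\mathbf x^{\rm T}$ and $\boldsymbol\mu=-\frac12\boldsymbol\Omega^{-1}$. Here $\|\mathbf T\|_{\rm op}=\frac12\|\mathbf x\|_2^2$ and $\|\boldsymbol\mu\|_{\rm op}\le\frac1{2\alpha}$. □

**Remark 13.** *The first inequality of eq.(9), with $\boldsymbol\Theta=\boldsymbol\Theta_2$ and $\boldsymbol\Theta'=\boldsymbol\Theta_1$, reads $\log(p_1/p_2)\le\langle\boldsymbol\Theta_1-\boldsymbol\Theta_2,\mathbf T-\boldsymbol\mu(\boldsymbol\Theta_2)\rangle$. Its expectation under $\mathcal P_1$ gives $\mathcal{KL}(\mathcal P_1\|\mathcal P_2)\le\|\boldsymbol\mu(\boldsymbol\Theta_1)-\boldsymbol\mu(\boldsymbol\Theta_2)\|_*\,d$. This recovers the closed-form bounds $2\alpha d$ and $d/\alpha$, in the settings and norms of Lemmas 11 and 12 respectively.*

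### 4.5 Dynamic Models

The transition law of a dynamic Bayesian network is again a product of conditional models, so Section 4.2 applies. A conditional random field $p(\mathbf y|\mathbf x,\mathbf w)\propto e^{\mathbf w^{\rm T}\boldsymbol\psi(\mathbf y,\mathbf x)}$ is a factor graph in $\mathbf y$ for each fixed $\mathbf x$. Lemma 11 applies to it under the same conditions on the features.

## 5 Examples

The first example shows that Corollary 7 is sharp. The other two justify our corrections.

**Example 14.** Let $p(x|\theta)=\frac12e^{-|x-\theta|}$ on $\mathbb R$, so that $K=1$. If $\theta_0$ is the midpoint of $\theta_1$ and $\theta_2$, then $\max_c|x-\theta_c|=|x-\theta_0|+d/2$. Hence $\min(p_1,p_2)=e^{-d/2}p_0$, and eq.(8) is an equality for every $d$. This extremal role of the Laplace distribution is known in differential privacy, where it arises as the limit of group privacy guarantees (Dong et al., 2022).

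**Example 15.** Let $p(\mathbf x|\mathbf w)\propto e^{\mathbf w^{\rm T}\mathbf x}$ on $\{-1,+1\}^N$, and let $\mathbf w_1=-\mathbf w_2=(1,\dots,1)^{\rm T}$. The gradient $\mathbf x-\mathbb E[\mathbf x]$ of the log-likelihood always has $\ell_\infty$-norm at most $2$, and $\|\mathbf w_1-\mathbf w_2\|_\infty=2$. If a gradient bound in the same norm were sufficient, eq.(5) would give $\mathcal{BE}\ge\frac12e^{-4}$ for all $N$. But the coordinates are independent, with mean $\tanh1$ in one class and $-\tanh1$ in the other. By the law of large numbers, classifying by the sign of $\sum_nx_n$ has error tending to $0$. The hypothesis of the main theorem must therefore be read as eq.(1), which is also the form used in its original proof.

**Example 16.** In Lemma 12, take one variable and $\mathcal P_1=\mathcal P_2$ with precision $\omega>\max(\alpha,2\pi e)$. Then $\mathbb E_{\mathcal P_1}[\log p_2]=\frac12\log\frac{\omega}{2\pi e}>0$. So the upper bound in Theorem 4 does not extend to densities.

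## 6 Concluding Remarks

The Bayes error theorem follows by integrating the Lipschitz condition in its multiplicative form. The argument uses neither differentiability nor convexity of the parameter set. Theorems 3 to 5 use eq.(1) only for the two parameters being compared, so they remain valid when the norm is replaced by any metric. For a particular model, the remaining task is to choose the metric and the function $K$ so that $\mathbb E[K(\mathbf x)]\,d$ is small.
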